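\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{ass}{Assumption}
\newtheorem{rmk}{Remark}
\newtheorem{lmm}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Ker}{\mathrm{Ker}\,}

\begin{document}
\title{A Feasibility Governor with Order-Optimal Settling Time from Rest for Linear MPC with Bounded Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Feasibility Governor (FG) passes intermediate references to a Model Predictive Controller (MPC) and is known to deliver the target after finitely many steps. This paper determines how many steps are needed. The setting is linear MPC with LQR terminal ingredients, compact convex output constraints and a fixed steady-state margin. We give a governor that has the safety, stability and region of attraction of the original FG, leaves the MPC unchanged, and does not compute the feasible set. Suppose that the map from inputs to constrained outputs is left invertible, as it is when the inputs are bounded, and that the system starts near rest. Then, with horizon $N$, a reference change $d$ settles in a time of exact order $1+\sum_p(\|d_p\|^{1/p}+\|d_p\|/N^{p-1})$, where the components $d_p$ are determined by the invariant zeros at $1$. No controller that keeps the MPC feasible achieves a smaller order. The constants are independent of $N$ and $d$.
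\end{abstract}

\section{Introduction}

In Model Predictive Control (MPC), stability is usually obtained by requiring the solution of an Optimal Control Problem (OCP) to end in a terminal set around the reference \cite{mayne}. A distant reference therefore calls for a long horizon $N$. A short horizon can be retained by treating the reference as a decision variable \cite{limon}, and the accumulated cost of such schemes is estimated in \cite{kohler}. This approach changes the OCP.

The Feasibility Governor (FG) of Skibik, Liao-McPherson, Cunis, Kolmanovsky and Nicotra \cite{fg} keeps the OCP and selects the feasible reference nearest to the target. Their main result \cite[Theorems 2--4]{fg} is that the closed loop is safe and asymptotically stable, and that the reference converges in finite time, from every state that is feasible for some strictly admissible reference. The result has been extended to inner approximations of the feasible set \cite{fgtac}, to a governor that needs only the terminal set \cite{tsfg}, and to nonlinear systems that follow a path \cite{pathfg}. To our knowledge, these works do not relate the convergence time to $N$. They leave open how much time is lost by shortening the horizon, and how much of that loss is unavoidable.

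In this paper, we answer both questions up to constant factors, for transitions that start near rest and systems whose constrained output is left invertible. We introduce a governor that retains the guarantees of \cite{fg}, bound its settling time by an explicit function of $N$ and the reference change $d$, and prove a matching lower bound for every controller that keeps the OCP feasible. For a chain of $p$ integrators with a bounded input and $|d|\ge1$, the optimal order is $|d|^{1/p}+|d|/N^{p-1}$. Updates based on the terminal set alone, as in \cite{tsfg,pathfg}, need at least order $|d|$ steps for every $N$. The main step is a theorem on the constrained Linear Quadratic Regulator (LQR). Under the same invertibility assumption, it settles within a constant multiple of the minimum time plus a logarithm of the initial error. Our constants depend on the plant, weights, constraints and steady-state margin, and we do not optimize them.

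Several ingredients come from earlier work. Testing a reference increment, holding the reference if the test fails, and then reducing the increment is the logic of incremental governors, which are combined with MPC in \cite{rgmpc}. Choosing the reference so that the terminal constraint is not needed is the idea of the stability governor in \cite{leung}. An OCP with an inactive terminal constraint is known to solve the constrained LQR problem \cite{sznaier,chm,scokaert}. The classical bound on the horizon that this requires is proportional to the cost \cite{chm}, whereas ours is in terms of the minimum time. Its proof adapts the energy and interpolation method that Bernis \cite{bernis} used to show that solutions of higher order variational problems have compact support.

\textit{Notation:} We write $\|x\|_P^2=x^\top Px$. A \emph{constant} is a positive number that depends only on the plant, the set $\mc{Y}$, the weights $Q,R$, the margin $\epsilon$ and the ellipsoid $\mc{B}$ defined below. It never depends on the horizon, the state or the references. Both $a\lesssim b$ and $a=O(b)$ mean $\|a\|\le\gamma b$ for a constant $\gamma$, and $a\asymp b$ means $a\lesssim b\lesssim a$. We often use the following fact about fixed linear maps on a finite-dimensional space:
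\begin{equation}\label{eq:ker}
\Ker M_1\subseteq\Ker M_2\quad\Longrightarrow\quad\|M_2z\|\lesssim\|M_1z\|\quad\forall z.
\end{equation}

\section{Problem Setting}
The plant is
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,\qquad z_k=Ex_k+Fu_k,
\end{equation}
with state $x_k\in\reals^n$ and tracking output $z_k\in\reals^{n_z}$. A trajectory is \emph{admissible} if $y_k\in\mc{Y}$ for all $k\ge0$.

\begin{ass}\label{a:plant}
$(A,B)$ is stabilizable, and for each $v\in\reals^{n_z}$ there is exactly one equilibrium $(\bar x_v,\bar u_v)=(G_xv,G_uv)$ with tracking output $v$.
\end{ass}
\begin{ass}\label{a:set}
$\mc{Y}$ is compact and convex, and has the origin in its interior.
\end{ass}
These are the hypotheses of \cite{fg}, except that $\mc{Y}$ need not be a polyhedron. Let $G_y=CG_x+DG_u$ and $\bar y_v=G_yv$. For a fixed margin $\epsilon\in(0,1)$ and a target $r$, define
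\[
\mc{R}_\epsilon=\{v~|~\bar y_v\in(1-\epsilon)\mc{Y}\},\qquad r^\star=\arg\min_{v\in\mc{R}_\epsilon}\|v-r\|.
\]
The set $\mc{R}_\epsilon$ may be unbounded, since $y$ need not contain every state.\medskip

\noindent\textbf{Control Objectives:} Acting only on the reference of a given MPC, we seek
\begin{itemize}
\item \textit{Safety:} the closed-loop trajectory is admissible;
\item \textit{Convergence:} $\bar x_{r^\star}$ is asymptotically stable and $z_k\to r^\star$;
\item \textit{Speed:} transitions from rest take the least time that the horizon permits, up to a constant factor.
\end{itemize}

\section{Control Strategy}
We use the MPC of \cite{fg}.
\begin{ass}\label{a:cost}
$Q\succeq0$, $R\succ0$, and $(A,Q)$ is detectable.
\end{ass}
Let $P$ be the stabilizing solution of the discrete algebraic Riccati equation. Set $\bar R=R+B^\top PB$, $K=\bar R^{-1}B^\top PA$, $A_K=A-BK$ and $C_K=C-DK$, so that $A_K$ is Schur. The terminal set is the set $\tilde O^\epsilon_\infty$ of \cite{gilbert},
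\[
\mc{T}=\{(x,v)~|~v\in\mc{R}_\epsilon,~~\bar y_v+C_KA_K^i(x-\bar x_v)\in\mc{Y}~~\forall i\ge0\}.
\]
For a horizon $N\ge1$, the MPC input $\kappa(x,v)$ is the first element of the minimizer of
\begin{equation}\label{eq:ocp}
\begin{aligned}
\min_\mu~~&\|\xi_N-\bar x_v\|_P^2+\sum_{i=0}^{N-1}\big(\|\xi_i-\bar x_v\|_Q^2+\|\mu_i-\bar u_v\|_R^2\big)\\
\mathrm{s.t.}~~&\xi_0=x,\quad \xi_{i+1}=A\xi_i+B\mu_i,\quad C\xi_i+D\mu_i\in\mc{Y}\quad(0\le i<N),\qquad(\xi_N,v)\in\mc{T}.
\end{aligned}
\end{equation}
The optimal terminal state is denoted by $\xi_N^\star(x,v)$.

As in \cite{rossiter}, we describe inputs by their deviation from the LQR. With $e_t=x_t-\bar x_v$ and $u_t=\bar u_v-Ke_t+c_t$,
\begin{equation}\label{eq:err}
e_0=x-\bar x_v,\qquad e_{t+1}=A_Ke_t+Bc_t,\qquad y_t=\bar y_v+C_Ke_t+Dc_t.
\end{equation}
A sequence $c=(c_t)_{t\ge0}$ has \emph{length} $L$ if $c_t=0$ for $t\ge L$. It is a \emph{plan} for $(x,v)$ if it produces an admissible trajectory. Let $|c|^2=\sum_t\|c_t\|_{\bar R}^2$. By the Riccati equation, the cost in \eqref{eq:ocp} equals $\|e_0\|_P^2+|c|^2$, so the MPC selects the plan of length $N$ with least norm. Define the nested feasible sets and the region of attraction of \cite{fg} by
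\[
\Gamma_L=\{(x,v)~|~v\in\mc{R}_\epsilon,\text{ a plan of length }L\text{ exists}\},\qquad
\mc{D}_N=\{x~|~\exists v:(x,v)\in\Gamma_N\}.
\]
In particular, $\Gamma_0=\mc{T}$.

Choose $X\succ0$ with $A_K^\top XA_K\prec X$, scaled so that $\mc{B}=\{e~|~\|e\|_X\le1\}$ satisfies $C_K\mc{B}\subseteq\frac\epsilon2\mc{Y}$. Then $A_K\mc{B}\subseteq\rho\mc{B}$ for some $\rho\in[\frac12,1)$, and
\begin{equation}\label{eq:2B}
v\in\mc{R}_\epsilon,\quad x-\bar x_v\in2\mc{B}\quad\Longrightarrow\quad c=0\text{ is a plan for }(x,v).
\end{equation}
We say that $x$ is \emph{settled at} $v$ if $x-\bar x_v\in\mc{B}$. This is the meaning of ``near rest''. Let
\[
\Xi_N=\{(x,v)\in\Gamma_N~|~\xi_N^\star(x,v)\text{ is settled at }v\}.
\]

If $(x,v)\in\Gamma_M$ for some $M$, the square summable plans form a nonempty closed convex set. Its element of least norm, $c^\infty$, is the constrained LQR solution. The associated error tends to zero, so there is a first time $T(x,v)$ at which it lies in $\mc{B}$. By \eqref{eq:2B} and optimality, $c^\infty$ has length $T(x,v)$. The next lemma collects standard facts \cite{mayne,chm,scokaert} in the form that we need.

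\begin{lmm}\label{l:mpc}
Suppose that Assumptions~\ref{a:plant}--\ref{a:cost} hold and $(x,v)\in\Gamma_M$ for some $M$.
\begin{enumerate}
\item[(a)] If $(x,v)\in\Gamma_N$, the MPC with constant reference $v$ remains feasible and generates an admissible trajectory. The state becomes settled at $v$ in finite time, and $e_{k+1}=A_Ke_k$ from then on.
\item[(b)] $(x,v)\in\Xi_N$ if and only if $T(x,v)\le N$. In that case the MPC with constant reference $v$ follows $c^\infty$.
\item[(c)] $c^\infty$ has least norm among all sequences that satisfy $y_t\in\mc{Y}$ for $t<T(x,v)$.
\end{enumerate}
\end{lmm}
\begin{proof}
(a) Deleting the first element of a plan gives a plan for the next state. This proves feasibility and admissibility. It also shows that the optimal value of $|c|^2$ drops at each step by at least the squared $\bar R$-norm of the applied deviation. The applied deviations are thus square summable, and $e_k\to0$. The last claim follows from \eqref{eq:2B}.

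(b), (c) Let $c$ have least norm among plans of length $L$, and suppose that it gives $e_L\in\mc{B}$. Let $c'$ satisfy the constraints for $t<L$, and truncate it to length $L$, which does not increase its norm. For small $\theta>0$, the sequence $(1-\theta)c+\theta c'$ gives $e_L\in2\mc{B}$, so it is a plan by \eqref{eq:2B}. Hence $|c|\le(1-\theta)|c|+\theta|c'|$, that is, $|c|\le|c'|$.

Taking $L=T(x,v)$ gives (c). Taking $L=N$ shows that, for $(x,v)\in\Xi_N$, the MPC plan is $c^\infty$, and so $T(x,v)\le N$. Conversely, if $T(x,v)\le N$, then $c^\infty$ has length $N$, solves \eqref{eq:ocp}, and gives $e_N\in\mc{B}$. Each tail of $c^\infty$ is the constrained LQR solution for the state reached and has length $N$, so the MPC selects it.
\end{proof}

\section{The Halving Feasibility Governor}
Until it delivers the target, the FG of \cite{fg} operates on the boundary of $\Gamma_N$, where the MPC may revise its plan at every step. We instead change the reference only when the new pair lies in $\Xi_N$, where the plan is carried out. The analysis will show that this restriction costs at most a constant factor.

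\subsection{Governor Design}
Given $x_0\in\mc{D}_N$, take any $v^\circ$ with $(x_0,v^\circ)\in\Gamma_N$. Set $d=r^\star-v^\circ$, $v_{-1}=v^\circ$ and $\sigma_0=1$. If $v_{k-1}=r^\star$, the governor keeps $v_k=r^\star$. Otherwise, it forms the \emph{trial} $w_k=v_{k-1}+\sigma_kd$ and sets
\begin{equation}\label{eq:gov}
(v_k,\sigma_{k+1})=\begin{cases}
(w_k,\sigma_k)&\text{if }(x_k,w_k)\in\Xi_N\quad\text{(accept)},\\
(v_{k-1},\sigma_k/2)&\text{if }(x_k,w_k)\notin\Xi_N\text{ and }x_k\text{ is settled at }v_{k-1}\quad\text{(halve)},\\
(v_{k-1},\sigma_k)&\text{otherwise}.
\end{cases}
\end{equation}
The input is $u_k=\kappa(x_k,v_k)$. The \emph{settling time} $\tau$ is the first $k$ at which $v_k=r^\star$ and $x_k$ is settled at $r^\star$.

We denote by $\tau^\circ$ the time that the MPC with constant reference $v^\circ$ needs to settle $x_0$ at $v^\circ$. It is finite by Lemma~\ref{l:mpc}(a), does not depend on the target, and is zero for a start near rest.

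\subsection{Properties}\label{ss:prop}
Under Assumptions~\ref{a:plant}--\ref{a:cost}, the governor is safe (Theorem~\ref{t:safe}), and it stabilizes $\bar x_{r^\star}$ and settles in finite time from all of $\mc{D}_N$ (Theorem~\ref{t:stab}). The sharp bounds on $\tau$ need one more hypothesis.

\begin{ass}\label{a:inv}
The system $(A,B,C,D)$ is left invertible: if $x_0=0$ and $y_k=0$ for all $k$, then $u_k=0$ for all $k$.
\end{ass}
This holds whenever the constraint $y\in\mc{Y}$ implies a bound on $u$.

To state the bounds, we recall the zero dynamics \cite[Chapter 7]{tsh}. The states from which the first $i$ constrained outputs can be made zero form a decreasing sequence of subspaces, which is constant for $i\ge n$. Call its limit $\mc{V}$. For each $x\in\mc{V}$ there is an input $u$ with $Cx+Du=0$ and $Ax+Bu\in\mc{V}$. By Assumption~\ref{a:inv} this input is unique, so $u=-K_0x$ for a linear map $K_0$. Let $A_0=A-BK_0$, regarded as a map on $\mc{V}$. Its eigenvalues are the invariant zeros. Uniqueness also gives
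\begin{equation}\label{eq:eq0}
G_yd=0\quad\Longrightarrow\quad G_xd\in\mc{V},\quad A_0G_xd=G_xd,\quad G_ud=-K_0G_xd.
\end{equation}
In particular, $G_yd=0$ and $G_xd=0$ together imply $d=0$. Define the nested subspaces
\[
\mc{L}_1=\reals^{n_z},\qquad\mc{L}_p=\{d~|~G_yd=0,~G_xd\in(A_0-I)^{p-1}\mc{V}\}\quad(p\ge2).
\]
Since $\Ker(A_0-I)\cap(A_0-I)^n\mc{V}=\{0\}$, we have $\mc{L}_{n+1}=\{0\}$. Every $d$ thus splits orthogonally as $d=d_1+\dots+d_n$ with $d_p\in\mc{L}_p\cap\mc{L}_{p+1}^\perp$. For $p\ge2$, one can think of $d_p$ as lying $p$ integrations away from the constrained outputs. Let
\begin{equation}\label{eq:Theta}
m(d)=\max_p\|d_p\|^{1/p},\qquad
\Theta_N(d)=1+\sum_{p=1}^n\left(\|d_p\|^{1/p}+\frac{\|d_p\|}{N^{p-1}}\right).
\end{equation}

Our main result (Theorems~\ref{t:upper} and~\ref{t:lower}) is the following. Under Assumptions~\ref{a:plant}--\ref{a:inv}, if $x_0$ is settled at $v^\circ$, then
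\begin{equation}\label{eq:main}
\tau+1~\asymp~\tau_N^{\rm opt}+1~\asymp~\Theta_N(d).
\end{equation}
Here $\tau_N^{\rm opt}$ is the least time in which an admissible trajectory from $x_0$ that stays in $\mc{D}_N$ can become settled at $r^\star$. This benchmark covers every governor for \eqref{eq:ocp}, including that of \cite{fg}. It also covers MPC for tracking \cite{limon} with the same horizon and terminal set.

\subsection{Implementation}
Membership in $\Xi_N$ is decided by solving \eqref{eq:ocp} at the trial reference. The governor and the MPC together therefore solve at most two instances of \eqref{eq:ocp} per step, and no description of $\Gamma_N$ or $\Xi_N$ is stored. The subspaces $\mc{L}_p$ appear only in the analysis. An initial reference $v^\circ$ is found from one convex feasibility problem in $(\mu,v)$. When the target changes, the governor is restarted with $v^\circ$ equal to the current reference.

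\section{Theoretical Analysis}
We first recover the guarantees of \cite{fg} for the governor \eqref{eq:gov}, and then prove \eqref{eq:main}.

\subsection{Safety and Recursive Feasibility}
\begin{thm}[Safety \& Recursive Feasibility]\label{t:safe}
Under Assumptions~\ref{a:plant}--\ref{a:cost}, for every $x_0\in\mc{D}_N$, all trials and references lie on the segment $[v^\circ,r^\star]\subseteq\mc{R}_\epsilon$. Moreover, $(x_k,v_k)\in\Gamma_N$ and $y_k\in\mc{Y}$ for all $k\ge0$.
\end{thm}
\begin{proof}
By induction, $1/\sigma_k$ is an integer and $v_{k-1}=v^\circ+sd$, where $s\in[0,1]$ is an integer multiple of $\sigma_k$. Indeed, a trial is formed only if $s<1$, and then $s+\sigma_k\le1$. Next, suppose that $(x_k,v_{k-1})\in\Gamma_N$, as is true for $k=0$. Since $\Xi_N\subseteq\Gamma_N$, each case of \eqref{eq:gov} gives $(x_k,v_k)\in\Gamma_N$. Lemma~\ref{l:mpc}(a) then gives $y_k\in\mc{Y}$ and $(x_{k+1},v_k)\in\Gamma_N$.
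\end{proof}

\subsection{Convergence and Stability}
The settling time is controlled by the size of the steps that are accepted from a settled state.

\begin{lmm}\label{l:count}
Under Assumptions~\ref{a:plant}--\ref{a:cost}, let $\sigma_*\in(0,1]$ be such that a trial is accepted whenever $\sigma_k\le\sigma_*$ and $x_k$ is settled at $v_{k-1}$. Then $\tau\le\tau^\circ+2(N+1)/\sigma_*$.
\end{lmm}
\begin{proof}
A halving requires $\sigma_k>\sigma_*$, so $\sigma_k>\sigma_*/2$ at all times. Hence there are at most $2/\sigma_*$ acceptances and at most $\log_2(2/\sigma_*)\le2/\sigma_*$ halvings. At every other time $k<\tau$, the reference is held and $x_k$ is not settled at it. At most $\tau^\circ$ such times occur before the first acceptance. By Lemma~\ref{l:mpc}(b), at most $N-1$ occur between one acceptance and the next, or after the last. Adding these counts gives the bound.
\end{proof}

\begin{thm}[Asymptotic Stability \& Finite-time Convergence]\label{t:stab}
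Under Assumptions~\ref{a:plant}--\ref{a:cost}, $\tau$ is finite for every $x_0\in\mc{D}_N$, and $v_k=r^\star$ for $k\ge\tau$. The state $\bar x_{r^\star}$ is asymptotically stable with region of attraction $\mc{D}_N$, and $z_k\to r^\star$.
\end{thm}
\begin{proof}
Choose a constant $\delta_0$ such that $\|w-v\|\le\delta_0$ implies $G_x(v-w)\in(\rho^{-1}-1)\mc{B}$. If also $x$ is settled at $v$ and $w\in\mc{R}_\epsilon$, then $x-\bar x_w\in\rho^{-1}\mc{B}\subseteq2\mc{B}$. The optimal plan for $(x,w)$ is then $c=0$, and it gives $e_N\in\mc{B}$. Thus, for $w\in\mc{R}_\epsilon$,
\begin{equation}\label{eq:small}
x\text{ settled at }v,\quad\|w-v\|\le\delta_0\quad\Longrightarrow\quad(x,w)\in\Xi_N.
\end{equation}
Lemma~\ref{l:count} now shows that $\tau$ is finite. From time $\tau$ on, the error obeys $e_{k+1}=A_Ke_k$, which gives convergence. If $x_0$ is settled at $r^\star$, then either $v^\circ=r^\star$ or the first trial $w_0=r^\star$ is accepted. Hence $\tau=0$ on a neighborhood of $\bar x_{r^\star}$, which proves stability.
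\end{proof}

\subsection{Settling Time}
Assumptions~\ref{a:plant}--\ref{a:inv} are in force from here on. We must show that steps much larger than those in \eqref{eq:small} are accepted when $N$ is large.

Split $\mc{V}=\mc{V}_s\oplus\mc{V}_c\oplus\mc{V}_u$ according to the eigenvalues of $A_0$ inside, on and outside the unit circle, and fix a complement of $\mc{V}$ in $\reals^n$. Let $\Pi_s,\Pi_c,\Pi_u$ be the resulting projections, and let $\Pi$ be their sum. The first lemma says that bounded outputs force the state to follow the zero dynamics up to a bounded error.

\begin{lmm}\label{l:zero}
(a) Every trajectory of \eqref{eq:sys} with $y_t\in\mc{Y}-\mc{Y}$ for all $t\ge0$ satisfies
\[
\Pi x_{t+1}=A_0\Pi x_t+O(1),\quad x_t-\Pi x_t=O(1),\quad\|u_t\|\lesssim1+\|x_t\|,\quad\|\Pi_sx_t\|\lesssim1+\|x_0\|.
\]
If the trajectory is bounded, then also $\Pi_ux_t=O(1)$.

(b) If $(x,v)\in\mc{T}$, then $\Pi_c(x-\bar x_v)=O(1)$.
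\end{lmm}
\begin{proof}
(a) Regard all quantities as linear functions of $(x_t,u_t,\dots,u_{t+n})$. If $y_t=\dots=y_{t+n}=0$, then $x_t,x_{t+1}\in\mc{V}$ and $u_t=-K_0x_t$. By \eqref{eq:ker}, the vectors $x_t-\Pi x_t$, $u_t+K_0\Pi x_t$ and $\Pi x_{t+1}-A_0\Pi x_t$ are therefore $O(1)$. The remaining bounds follow by solving the recursion forward on $\mc{V}_s$ and backward from $t=\infty$ on $\mc{V}_u$.

(b) For $e=x-\bar x_v$, the vectors $C_KA_K^ie$ lie in $\mc{Y}-\mc{Y}$. Now let $e$ be any vector for which they vanish for $i<n$, and hence for all $i$. Then $e\in\mc{V}$ and $A_0^ie=A_K^ie\to0$, so $\Pi_ce=0$. Apply \eqref{eq:ker}.
\end{proof}
Part (a) applies to admissible trajectories and also to their errors $(e_t,u_t-\bar u_v)$. We will combine it with an elementary interpolation inequality.

\begin{lmm}\label{l:poly}
Let $\pi_0,\dots,\pi_{q-1}$ be fixed polynomials with $\deg\pi_i=i$. For all integers $\ell\ge q$ and all $a_i\in\mathbb{C}$,
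\[
\sum_{i=0}^{q-1}\ell^i|a_i|\lesssim\frac1\ell\sum_{s=0}^{\ell-1}\Big|\sum_{i=0}^{q-1}a_i\pi_i(s)\Big|,
\]
with a constant that depends only on the polynomials.
\end{lmm}
\begin{proof}
For each $\ell\ge q$, the right side is a norm of the vector $b=(\ell^ia_i)_i$. As $\ell\to\infty$, these norms converge uniformly on the unit sphere to the norm $\int_0^1|\sum_ib_ik_is^i|\,ds$, where $k_i\ne0$ is the leading coefficient of $\pi_i$. They therefore have a common positive lower bound on that sphere.
\end{proof}

We can now compare the constrained LQR with a minimum time controller. The difficulty is that the cost is dominated by the longest Jordan chains of $A_0$, and the regulator may disturb the shorter chains in order to serve the longer ones. The proof therefore treats the chain lengths in decreasing order.

\begin{thm}[Settling Time of the Constrained LQR]\label{t:clqr}
Under Assumptions~\ref{a:plant}--\ref{a:inv}, for every $M\ge0$ and $(x,v)\in\Gamma_M$,
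\[
T(x,v)\lesssim M+\log_2(2+\|x-\bar x_v\|).
\]
\end{thm}
\begin{proof}
Write $T=T(x,v)$. Let $(e_t,c_t,y_t)$ be the constrained LQR trajectory, and let $(\hat e_t,\hat c_t,\hat y_t)$ belong to a plan of length $M$.

For $t\ge M$, the sequence $\hat y_t-\bar y_v=C_KA_K^{t-M}\hat e_M$ lies in $\mc{Y}-\mc{Y}$ and obeys the stable recursion given by the characteristic polynomial of $A_K$. After a constant number of steps it thus stays in $\frac\epsilon2\mc{Y}$. Increasing $M$ by $O(\log_2(2+\|e_0\|))$, we may assume
\begin{equation}\label{eq:M}
M\ge1,\qquad\|e_0\|\le2^M,\qquad\hat y_t\in(1-\tfrac\epsilon2)\mc{Y}\quad\forall t\ge M.
\end{equation}
It remains to prove $T\lesssim M$.

\emph{Step 1: A priori bounds.}
Choose a complex Jordan basis of $\mc{V}_c$. In a block of size $q$ with eigenvalue $\omega$, scale the basis vectors so that $A_0a_j=\omega(a_j+a_{j+1})$ for $1\le j\le q$, where $a_{q+1}=0$. Let $\alpha_t^j$ be the coordinate of $\Pi_ce_t$ along $a_j$, and put $\alpha^0_t=0$. By Lemma~\ref{l:zero}(a),
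\begin{equation}\label{eq:alpha}
\alpha_{t+1}^j=\omega(\alpha_t^j+\alpha_t^{j-1})+O(1),\qquad|\omega|=1.
\end{equation}
The coordinates $\hat\alpha^j_t$ of $\Pi_c\hat e_t$ obey the same recursion, and $\hat\alpha^j_M=O(1)$ by Lemma~\ref{l:zero}(b). Solving backward and using induction on $j$ gives $|\hat\alpha_t^j|\lesssim M^j$ for $t\le M$. Since $e_0=\hat e_0$, solving \eqref{eq:alpha} forward gives
\begin{equation}\label{eq:apriori}
|\alpha_t^j|\lesssim(M+t)^j\quad\forall t\ge0.
\end{equation}
Lemma~\ref{l:zero}(a) also yields $\|\hat e_t\|+\|\hat c_t\|\lesssim M^n+2^M$ for $t\le M$, so $|\hat c|^2\lesssim8^M$. We now assume $T>M$, since otherwise the proof is finished.

\emph{Step 2: Multipliers and energy.}
By Lemma~\ref{l:mpc}(c), $c$ minimizes $\frac12|c|^2$ over sequences of length $T$ subject to $y_t\in\mc{Y}$ for $t<T$. We dualize only the constraints with $M\le t<T$, written in terms of the Minkowski gauge of $\mc{Y}$. By \eqref{eq:M}, $\hat c$ is a Slater point for them. The Kuhn--Tucker theorem and the subdifferential sum rule \cite[Sections 23 and 28]{rock} provide vectors $\eta_t$ in the normal cone of $\mc{Y}$ at $y_t$ such that $c$ minimizes
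\begin{equation}\label{eq:lag}
\tfrac12|c|^2+\sum_{t=M}^{T-1}\eta_t^\top y_t\qquad\text{subject to }y_t\in\mc{Y}\text{ for }t<M.
\end{equation}
Since $\frac\epsilon2\mc{Y}$ contains a ball around the origin,
\begin{equation}\label{eq:normal}
\|\eta_t\|\lesssim\eta_t^\top(y_t-y)\quad\forall y\in(1-\tfrac\epsilon2)\mc{Y}.
\end{equation}
Comparing $c$ with $\hat c$ in \eqref{eq:lag} thus gives $|c|^2+\sum_t\|\eta_t\|\lesssim8^M$.

Set $\eta_t=0$ and $\lambda_t=0$ for $t\ge T$, and $\lambda_t=A_K^\top\lambda_{t+1}+C_K^\top\eta_t$ for $M\le t<T$. The variables $c_M,\dots,c_{T-1}$ are unconstrained in \eqref{eq:lag}. Hence $\bar Rc_t+B^\top\lambda_{t+1}+D^\top\eta_t=0$ for $M\le t<T$, and this also holds trivially for $t\ge T$. For arbitrary vectors $a,b$ and $t\ge M$, it follows that
\begin{equation}\label{eq:dual}
\lambda_t^\top a-\lambda_{t+1}^\top(A_Ka+Bb)=\eta_t^\top(C_Ka+Db)+c_t^\top\bar Rb.
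\end{equation}
For $t\ge M$, define the nonincreasing energy
\[
\mc{E}_t=\sum_{s\ge t}\big(\|e_s\|^2+\|c_s\|^2+\|\lambda_s\|\big).
\]
Note that the costate enters to the first power. As $A_K$ is Schur, $\mc{E}_t\lesssim\|e_t\|^2+\sum_{s\ge t}(\|c_s\|^2+\|\eta_s\|)$. In particular, $\mc{E}_M\lesssim8^M$. Summing \eqref{eq:dual} over $s\ge t$ with $(a,b)=(e_s,c_s)$, and using \eqref{eq:normal} with $y=\bar y_v$, we obtain
\begin{equation}\label{eq:energy}
\mc{E}_t\lesssim\|e_t\|^2+\lambda_t^\top e_t.
\end{equation}
For $M\le t<T$ we also have $\mc{E}_t\gtrsim1$, because $e_t\notin\mc{B}$.

For $a\in\mc{V}$, the choice $b=(K-K_0)a$ removes the multiplier from \eqref{eq:dual}:
\begin{equation}\label{eq:costate}
\lambda_t^\top a=\lambda_{t+1}^\top A_0a+O(\|c_t\|\|a\|).
\end{equation}
This extends to complex $a$ by linearity. Iterating up to $\lambda_T=0$ and applying the Cauchy--Schwarz inequality gives
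\begin{equation}\label{eq:back}
|\lambda_t^\top a|\lesssim\sqrt{\mc{E}_t}\,\Big(\sum_{s=0}^{T-1}\|A_0^sa\|^2\Big)^{1/2}.
\end{equation}

\emph{Step 3: An energy inequality for each chain length.}
For $M\le t<T$, define windows and thresholds by
\[
L_p(t)=n+\big\lceil\mc{E}_t^{1/(2p+1)}\big\rceil~~(1\le p\le n),\quad L_{n+1}(t)=1,\qquad
\psi_1(t)=0,\quad\psi_p(t)=t^2T^{2p-3}~~(p\ge2).
\]
Then $L_p(t)$ is nonincreasing in $p$, and $L_p(t)^{2p+1}\asymp\mc{E}_t$ for $p\le n$. We claim that there is a constant $\gamma_0\ge1$ such that
\begin{equation}\label{eq:decay}
\mc{E}_t\le\gamma_0\big(\mc{E}_t-\mc{E}_{t+L_p(t)}\big)+\gamma_0\psi_p(t),\qquad1\le p\le n+1.
\end{equation}
Fix $p$ and $t$, and let $\Delta=\mc{E}_t-\mc{E}_{t+L_p(t)}$. Then $\|e_t\|^2+\|\lambda_t\|\le\Delta\le\sqrt{\mc{E}_t\Delta}$. We estimate the contribution of each component of $e_t$ to $\lambda_t^\top e_t$.

The component $e_t-\Pi_se_t-\Pi_ce_t$ is $O(1)$ by Lemma~\ref{l:zero}(a), so it contributes $O(\|\lambda_t\|)$. By \eqref{eq:back}, the component $\Pi_se_t$ contributes $O(\sqrt{\mc{E}_t}\|e_t\|)$. Both contributions are $O(\sqrt{\mc{E}_t\Delta})$. A Jordan block of $\mc{V}_c$ of size $q$ contributes $\sum_j\alpha_t^j\beta_t^j$, where $\beta_t^j=\lambda_t^\top a_j$.

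Suppose first that $q<p$. Since $\|A_0^sa_j\|\lesssim T^{q-j}$ for $s<T$, and $M\le t<T$, \eqref{eq:apriori} and \eqref{eq:back} give
\[
|\alpha_t^j\beta_t^j|\lesssim t^jT^{q-j+1/2}\sqrt{\mc{E}_t}\le tT^{p-3/2}\sqrt{\mc{E}_t}=\sqrt{\mc{E}_t\psi_p(t)}.
\]

Suppose next that $q\ge p$, and let $\ell=L_q(t)\le L_p(t)$. By \eqref{eq:costate}, $\beta_i^j=\omega(\beta_{i+1}^j+\beta_{i+1}^{j+1})+O(\|c_i\|)$ for $i\ge M$. Solve this recursion and \eqref{eq:alpha} forward from $t$, and use $\sum_{i=t}^{t+\ell-1}\|c_i\|\le\sqrt{\ell\Delta}$. For $0\le s<\ell$, we find
\[
\omega^{-s}\alpha_{t+s}^q=\sum_{j=1}^q\binom{s}{q-j}\alpha_t^j+O(\ell^q),\qquad
\omega^{s}\beta_{t+s}^1=\sum_{j=1}^q\binom{-s}{j-1}\beta_t^j+O\big(\ell^{q-1/2}\sqrt\Delta\big).
\]
Over this window, the mean of $|\alpha^q_{t+s}|$ is $O(\sqrt{\mc{E}_t/\ell})$ and the mean of $|\beta^1_{t+s}|$ is $O(\Delta/\ell)$. Lemma~\ref{l:poly} therefore gives
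\[
\ell^{q-j}|\alpha_t^j|\lesssim\sqrt{\mc{E}_t/\ell}+\ell^q,\qquad
\ell^{j-1}|\beta_t^j|\lesssim\Delta/\ell+\ell^{q-1/2}\sqrt\Delta.
\]
Because $\ell^{2q+1}\asymp\mc{E}_t$, these reduce to $|\alpha_t^j|\lesssim\ell^j$ and $\ell^j|\beta_t^j|\lesssim\sqrt{\mc{E}_t\Delta}$. Hence $|\alpha_t^j\beta_t^j|\lesssim\sqrt{\mc{E}_t\Delta}$.

Inserting all contributions in \eqref{eq:energy} yields $\mc{E}_t\lesssim\sqrt{\mc{E}_t\Delta}+\sqrt{\mc{E}_t\psi_p(t)}$, which proves \eqref{eq:decay}.

\emph{Step 4: Descent through the chain lengths.}
Let $t_{n+1}=M$. For $p=n+1,\dots,1$, let $t_{p-1}$ be the first $t\ge t_p$ at which $t=T$ or $\mc{E}_t\le2\gamma_0\psi_p(t)$. Since $\psi_1=0$, we have $t_0=T$. By \eqref{eq:decay},
\begin{equation}\label{eq:contract}
\mc{E}_{t+L_p(t)}\le\vartheta\,\mc{E}_t\quad\text{for }t_p\le t<t_{p-1},\qquad\vartheta=1-\frac1{2\gamma_0}.
\end{equation}
For $p=n+1$ the window is one step. As $\mc{E}_M\lesssim8^M$, and $\mc{E}_t\gtrsim1$ before time $T$, it follows that $t_n\lesssim M$.

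Now let $1\le p\le n$ and $t_p<T$. By the definition of $t_p$, we have $\mc{E}_{t_p}\lesssim t_p^2T^{2p-1}$. Put $s_0=t_p$, and $s_{i+1}=s_i+L_p(s_i)$ as long as $s_i<t_{p-1}$. By \eqref{eq:contract}, $L_p(s_i)\lesssim(\vartheta^i\mc{E}_{t_p})^{1/(2p+1)}$. Summing this geometric series gives $t_{p-1}-t_p\lesssim T(t_p/T)^{2/(2p+1)}$. Since $t_p/T\le1$,
\[
\frac{t_{p-1}}T\lesssim\Big(\frac{t_p}T\Big)^{2/(2p+1)}.
\]
This also holds if $t_p=T$. Starting from $t_0/T=1$ and applying it for $p=1,\dots,n$, we get $t_n/T\gtrsim1$. Thus $T\lesssim t_n\lesssim M$.
\end{proof}

To apply Theorem~\ref{t:clqr}, we need a short plan between two equilibria.

\begin{lmm}\label{l:reach}
Let $v,w\in\mc{R}_\epsilon$ and let $x$ be settled at $v$. Then $(x,w)\in\Gamma_L$ for some $L\lesssim1+m(w-v)$. Moreover, there is a constant $\gamma_1\ge1$ such that $T(x,w)\le\gamma_1(1+m(w-v))$.
\end{lmm}
\begin{proof}
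In this proof, $d=w-v$ and $m=m(d)$. Fix a smooth function $\varphi:\reals\to[0,1]$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$. For an integer $L\ge\max(2n,m)$, let $f_t=\varphi(t/L)$, and let $\partial$ denote the forward difference. For $1\le i\le n$, we have $\partial^if_t=O(L^{-i})$ and $\partial^if_0=0$.

For $p\ge2$, choose $b_p\in\mc{V}$ with $(A_0-I)^{p-1}b_p=G_xd_p$ and $\|b_p\|\lesssim\|d_p\|$. By \eqref{eq:eq0}, $(A_0-I)^pb_p=0$. The sequence
\[
g_t^p=\sum_{i=0}^{p-1}(\partial^if_t)(A_0-I)^{p-1-i}b_p\in\mc{V}
\]
therefore satisfies $g_0^p=G_xd_p$ and $g^p_{t+1}=A_0g_t^p+(\partial^pf_t)b_p$. Define
\[
g_t=f_tG_xd_1+\sum_{p\ge2}g_t^p,\qquad h_t=f_tG_ud_1-K_0\sum_{p\ge2}g_t^p.
\]
Both vanish for $t\ge L$. Since $\|d_p\|/L^p\le m/L$ and $G_yd_1=G_yd$,
\[
g_0=G_xd,\qquad g_{t+1}=Ag_t+Bh_t+O(m/L),\qquad Cg_t+Dh_t=f_tG_yd.
\]
Apply $c_t=-h_t-Kg_t$ in \eqref{eq:err} with reference $w$. Then $e_0+g_0=x-\bar x_v\in\mc{B}$ and $e_{t+1}+g_{t+1}=A_K(e_t+g_t)+O(m/L)$. Consequently,
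\[
y_t=G_y(w-f_td)+C_K(e_t+g_t)=G_y(w-f_td)+C_KA_K^t(x-\bar x_v)+O(m/L).
\]
The first term lies in $(1-\epsilon)\mc{Y}$ by convexity of $\mc{R}_\epsilon$, and the second lies in $\frac\epsilon2\mc{Y}$. The third lies in $\frac\epsilon2\mc{Y}$ once $L$ exceeds a constant multiple of $1+m$. Then $c$ is a plan of length $L$. The bound on $T(x,w)$ follows from Theorem~\ref{t:clqr}, because $\|x-\bar x_w\|\lesssim(1+m)^n$.
\end{proof}

\begin{thm}[Settling Time of the Governor]\label{t:upper}
Under Assumptions~\ref{a:plant}--\ref{a:inv}, there is a constant $\gamma$ such that, for every $N\ge1$, every target and every $(x_0,v^\circ)\in\Gamma_N$,
\[
\tau\le\tau^\circ+N+\gamma\,\Theta_N(d).
\]
If $x_0$ is settled at $v^\circ$, then $\tau\le\gamma\,\Theta_N(d)$.
\end{thm}
\begin{proof}
Define the norm $H(d)=\max_p\|d_p\|/N^p$ and the constant $\theta=(2\gamma_1)^{-n}\min(1,\delta_0/n)$. We first show that, for $v,w\in\mc{R}_\epsilon$,
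\begin{equation}\label{eq:large}
x\text{ settled at }v,\quad H(w-v)\le\theta\quad\Longrightarrow\quad(x,w)\in\Xi_N.
\end{equation}
If $N\ge2\gamma_1$, we use $m(w-v)\le N\theta^{1/n}\le N/(2\gamma_1)$. Lemma~\ref{l:reach} gives $T(x,w)\le N$, and Lemma~\ref{l:mpc}(b) applies. If $N<2\gamma_1$, then $\|w-v\|\le n\theta N^n\le\delta_0$, and \eqref{eq:small} applies.

Suppose that $H(d)>\theta$. By \eqref{eq:large}, Lemma~\ref{l:count} holds with $\sigma_*=\theta/H(d)$. Therefore $\tau\le\tau^\circ+4NH(d)/\theta\le\tau^\circ+(4/\theta)\Theta_N(d)$, which gives both claims.

Suppose that $H(d)\le\theta$. If $d=0$, then $\tau=\tau^\circ$. Otherwise, by \eqref{eq:large}, no halving occurs and the trial $r^\star$ is accepted no later than time $\tau^\circ$. Hence $\tau\le\tau^\circ+N$. If $x_0$ is settled at $v^\circ$, the acceptance occurs at time $0$. Lemmas~\ref{l:mpc}(b) and~\ref{l:reach} then give $\tau=T(x_0,r^\star)\le\gamma_1\Theta_N(d)$.
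\end{proof}

\begin{rmk}
Theorem~\ref{t:clqr} also covers many starts away from rest. If $(x_0,v^\circ)\in\Gamma_M$ and $N$ exceeds a suitable constant multiple of $M+\log_2(2+\|x_0-\bar x_{v^\circ}\|)$, then $\tau^\circ\le N$ by Lemma~\ref{l:mpc}(b). In that case $\tau\le2N+\gamma\Theta_N(d)$.
\end{rmk}

\subsection{Optimality}
The lower bound expresses a speed limit: the system must always be able to stop within $N$ steps.

\begin{thm}[Lower Bound]\label{t:lower}
Under Assumptions~\ref{a:plant}--\ref{a:inv}, consider any admissible trajectory with $x_k\in\mc{D}_N$ for $0\le k\le t$, and let $d=r^\star-v^\circ$.
\begin{enumerate}
\item[(a)] If $(x_0,v^\circ)\in\mc{T}$ and $(x_t,r^\star)\in\mc{T}$, then $t+1\gtrsim\Theta_N(d)$.
\item[(b)] If $(x_0,v^\circ)\in\Gamma_N$ and $(x_t,r^\star)\in\Gamma_N$, then $t+N\gtrsim\Theta_N(d)$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $\mc{V}_1\subseteq\mc{V}_c$ be the generalized eigenspace of $A_0$ for the eigenvalue $1$. Let $\Pi_1$ be $\Pi_c$ followed by the spectral projection onto $\mc{V}_1$, and let $S$ be the nilpotent restriction of $A_0-I$ to $\mc{V}_1$. By Lemma~\ref{l:zero}(a), along any admissible trajectory the vectors $\chi_k=\Pi_1x_k$ satisfy
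\begin{equation}\label{eq:chi}
\chi_{k+1}=(I+S)\chi_k+\nu_k,\qquad\nu_k=O(1).
\end{equation}
Fix $p\in\{1,\dots,n\}$ and a linear map $\Phi$ on $\mc{V}_1$ with kernel $S^p\mc{V}_1$. By \eqref{eq:eq0}, a vector annihilated by both $G_y$ and $\Phi\Pi_1G_x$ lies in $\mc{L}_{p+1}$, so its $p$-th component is zero. Since $G_yd\in\mc{Y}-\mc{Y}$, \eqref{eq:ker} gives
\begin{equation}\label{eq:dp}
\|d_p\|\lesssim1+\|\Phi\Pi_1(\bar x_{r^\star}-\bar x_{v^\circ})\|.
\end{equation}

Let $(x,v)\in\Gamma_M$ and follow a plan of length $M$ from $x$. Applying \eqref{eq:chi} to the constant trajectory $\bar x_v$ shows that $S\Pi_1\bar x_v=O(1)$. Hence $S\chi_M=O(1)$ by Lemma~\ref{l:zero}(b). Along the plan,
\[
\Phi S\Pi_1x=\Phi(I+S)^{-M}S\chi_M-\sum_{i=1}^M\Phi S(I+S)^{-i}\nu_{i-1}.
\]
Expand the powers binomially and use $\Phi S^p=0$. The first term is $O((M+1)^{p-1})$. The $i$-th summand is $O(i^{p-2})$ if $p\ge2$, and zero if $p=1$. With \eqref{eq:chi}, this gives the following speed limit along every admissible trajectory:
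\begin{equation}\label{eq:speed}
x_k\in\mc{D}_M\quad\Longrightarrow\quad\|\Phi\Pi_1(x_{k+1}-x_k)\|\lesssim(M+1)^{p-1}.
\end{equation}

In case (a), we have $(x_k,r^\star)\in\Gamma_t$ for $k\le t$, so \eqref{eq:speed} holds with $M=\min(N,t)$. Summing over $k<t$, and using Lemma~\ref{l:zero}(b) at both ends together with \eqref{eq:dp}, we get
\[
\|d_p\|\lesssim(t+1)(\min(N,t)+1)^{p-1}.
\]
Thus both $\|d_p\|^{1/p}$ and $\|d_p\|/N^{p-1}$ are $O(t+1)$.

In case (b), sum \eqref{eq:speed} with $M=N$ along the trajectory and along plans of length $N$ for $(x_0,v^\circ)$ and $(x_t,r^\star)$. All states of these plans lie in $\mc{D}_N$. As before, $\|d_p\|\lesssim(t+N)N^{p-1}$, so both quantities are $O(t+N)$. Summing over $p$ finishes the proof.
\end{proof}

By Theorem~\ref{t:safe}, $\tau_N^{\rm opt}\le\tau$. Theorems~\ref{t:upper} and~\ref{t:lower}(a), together with \eqref{eq:2B}, therefore prove \eqref{eq:main}. Part (b) bounds the time at which any governor can first pass $r^\star$ to the MPC, which is the time shown to be finite in \cite[Theorem 4]{fg}.

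\begin{rmk}\label{r:terminal}
The updates in \cite{tsfg,pathfg} choose a new reference whose terminal set contains a predicted state from the previous terminal set. Suppose that $(\xi,v)$ and $(\xi,w)$ both lie in $\mc{T}$. Then $G_y(w-v)=O(1)$, and $\Pi_cG_x(w-v)=O(1)$ by Lemma~\ref{l:zero}(b). Hence $w-v=O(1)$ by \eqref{eq:eq0} and \eqref{eq:ker}. In the present setting, such an update needs at least a constant multiple of $\|d\|$ steps to deliver the target, whatever the horizon.
\end{rmk}

If $\mc{R}_\epsilon$ is bounded, \eqref{eq:main} says only that $\tau$ is bounded uniformly in $N$, because the constants absorb the size of $\mc{Y}$. Wide limits, such as the boundary of a large workspace, are better kept out of $\mc{Y}$. The next result admits them without changing the constants. Let $\bar q$ be the largest size of a Jordan block of $A_0$ on $\mc{V}_c$, with $\bar q=1$ if there is none.

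\begin{cor}\label{c:wide}
Under Assumptions~\ref{a:plant}--\ref{a:inv}, there is a constant $\varrho$ with the following property. Add a closed convex constraint $(x_k,u_k)\in\mc{Z}$ to the definition of admissibility, the OCP and the terminal set. Suppose that $\mc{Z}$ contains the ball of radius $\varrho N^{\bar q}$ around $(\bar x_v,\bar u_v)$ for every $v\in[v^\circ,r^\star]$, and that $x_0$ is settled at $v^\circ$. Then \eqref{eq:main} holds with constants independent of $\mc{Z}$.
\end{cor}
\begin{proof}
The lower bound persists because the class of trajectories shrinks. For large $\varrho$, \eqref{eq:2B} remains true on the segment. So do Lemmas~\ref{l:mpc} and~\ref{l:count} and Theorem~\ref{t:safe}, which use only \eqref{eq:2B} and the fact that the constraints are closed and convex.

Let $v,w$ lie on the segment, with $x$ settled at $v$ and $H(w-v)\le\theta$. Consider the constrained LQR trajectory for $(x,w)$ without $\mc{Z}$. We have $m(w-v)\le N$, and $\mc{L}_p=\{0\}$ for $p>\bar q$, so $\|e_0\|\lesssim N^{\bar q}$. By \eqref{eq:large}, the error lies in $\mc{B}$ from time $N$ on. By Lemma~\ref{l:reach}, \eqref{eq:apriori} holds with $M\lesssim N$. Lemma~\ref{l:zero}(a) then gives $\|e_t\|+\|u_t-\bar u_w\|\lesssim N^{\bar q}$ for all $t$. For large $\varrho$, this trajectory lies in $\mc{Z}$ and so remains optimal. Thus \eqref{eq:large} and the value of $T(x,w)$ are unchanged for these steps, and the proof of Theorem~\ref{t:upper} applies.
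\end{proof}

\section{Examples}
In the following examples the system starts at rest and $|d|\ge1$. As in \cite{fg}, let $N^*$ be the least $L$ with $(x_0,r^\star)\in\Gamma_L$, which is the horizon that an ungoverned MPC would need. Lemma~\ref{l:reach} and Theorem~\ref{t:lower}(a), the latter applied to a plan of length $N^*$ with $N=\max(N^*,1)$, give $N^*+1\asymp1+m(d)$.

Consider a chain of $p$ integrators with $y=u\in[-1,1]$, whose tracking output is the end of the chain. Here $\mc{V}=\reals^p$, $A_0=A$ and $d=d_p$. Hence
\[
\tau+1\asymp|d|^{1/p}+\frac{|d|}{N^{p-1}}\asymp(N^*+1)\Big(1+\frac{N^*+1}{N}\Big)^{p-1}.
\]
Dividing the ungoverned horizon by a factor $s\ge1$ multiplies the transition time by a factor of order $s^{p-1}$, and no governor avoids this loss. For $N\le|d|^{1/p}$, the updates of Remark~\ref{r:terminal} are slower than \eqref{eq:gov} by a factor of at least order $N^{p-1}$.

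The double integrator of \cite{fg} has
\[
A=\begin{bmatrix}1&0.1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\0.1\end{bmatrix},\qquad E=\begin{bmatrix}1&0\end{bmatrix},\qquad F=0.
\]
If $\mc{Y}$ bounds only the input, then $\tau+1\asymp\sqrt{|d|}+|d|/N$. If $\mc{Y}$ also bounds the velocity, then $\mc{V}$ is the position axis, $d=d_1$, and $\tau+1\asymp|d|\asymp N^*+1$. In that case every horizon, including $N=1$, is within a constant factor of the minimum time. By Corollary~\ref{c:wide}, both conclusions hold under position limits that leave a clearance of $\varrho N^2$ and $\varrho N$, respectively, however long the transition.

\section{Conclusions}
This paper strengthened the finite-time convergence theorem of the Feasibility Governor to a sharp relation between horizon, reference change and settling time. For left invertible systems with a fixed steady-state margin that start near rest, a governor that only queries the existing MPC attains the best order available to any controller that keeps the OCP feasible. It also retains the safety, stability and region of attraction of the original FG. We have not determined whether the original FG attains the same order, nor the sharp order of the initial delay $\tau^\circ$ for starts near the boundary of $\Gamma_N$. These questions and the size of the constants are left for future work.

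\begin{thebibliography}{99}
\bibitem{mayne} D. Q. Mayne, J. B. Rawlings, C. V. Rao, and P. O. M. Scokaert, ``Constrained model predictive control: Stability and optimality,'' \emph{Automatica}, vol. 36, 2000.
\bibitem{limon} D. Limon, I. Alvarado, T. Alamo, and E. F. Camacho, ``MPC for tracking piecewise constant references for constrained linear systems,'' \emph{Automatica}, vol. 44, 2008.
\bibitem{kohler} M. K\"ohler, L. Kr\"ugel, L. Gr\"une, M. A. M\"uller, and F. Allg\"ower, ``Transient performance of MPC for tracking,'' arXiv:2303.10006, 2023.
\bibitem{fg} T. Skibik, D. Liao-McPherson, T. Cunis, I. Kolmanovsky, and M. M. Nicotra, ``Feasibility governor for linear model predictive control,'' arXiv:2103.05130, 2021.
\bibitem{fgtac} D. Liao-McPherson, T. Skibik, T. Cunis, I. Kolmanovsky, and M. M. Nicotra, ``A feasibility governor for enlarging the region of attraction of linear model predictive controllers,'' arXiv:2011.01924, 2020.
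\bibitem{tsfg} T. Skibik, D. Liao-McPherson, and M. M. Nicotra, ``A terminal set feasibility governor for linear model predictive control,'' \emph{IEEE Trans. Autom. Control}, vol. 68, pp. 5089--5095, 2023.
\bibitem{pathfg} S. Zhang, J. Y. Z. Liu, and D. Liao-McPherson, ``Integrating planning and predictive control using the path feasibility governor,'' arXiv:2507.09134, 2025.
\bibitem{rgmpc} M. Castroviejo-Fernandez, J. Leung, and I. Kolmanovsky, ``Reference governor for input-constrained MPC to enforce state constraints at lower computational cost,'' arXiv:2210.10995, 2022.
\bibitem{leung} J. Leung, F. Permenter, and I. Kolmanovsky, ``A stability governor for constrained linear-quadratic MPC without terminal constraints,'' \emph{Automatica}, 2024.
\bibitem{sznaier} M. Sznaier and M. J. Damborg, ``Suboptimal control of linear systems with state and control inequality constraints,'' in \emph{Proc. IEEE Conf. Decision and Control}, 1987.
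\bibitem{chm} D. Chmielewski and V. Manousiouthakis, ``On constrained infinite-time linear quadratic optimal control,'' \emph{Systems \& Control Letters}, vol. 29, 1996.
\bibitem{scokaert} P. O. M. Scokaert and J. B. Rawlings, ``Constrained linear quadratic regulation,'' \emph{IEEE Trans. Autom. Control}, vol. 43, 1998.
\bibitem{bernis} F. Bernis, ``Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension $n$,'' \emph{Comm. Partial Differential Equations}, vol. 9, pp. 271--312, 1984.
\bibitem{gilbert} E. G. Gilbert and K. T. Tan, ``Linear systems with state and control constraints: The theory and application of maximal output admissible sets,'' \emph{IEEE Trans. Autom. Control}, vol. 36, 1991.
\bibitem{rossiter} J. A. Rossiter, B. Kouvaritakis, and M. J. Rice, ``A numerically robust state-space approach to stable-predictive control strategies,'' \emph{Automatica}, vol. 34, 1998.
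\bibitem{tsh} H. L. Trentelman, A. A. Stoorvogel, and M. Hautus, \emph{Control Theory for Linear Systems}. Springer, 2001.
\bibitem{rock} R. T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.
\end{thebibliography}

\end{document}
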